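# A Short Proof of Two-Step HSS Contraction for Landau–Lifshitz–Gilbert Saddle-Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the two-step contraction and even-step GMRES theorem of Qi, Ye, and Guan for the Hermitian/skew-Hermitian splitting (HSS) of Landau–Lifshitz–Gilbert saddle-point systems. The hypotheses are unchanged: the velocity block has a positive definite symmetric part, the nodal magnetizations are nonzero, the shift is positive, and GMRES is left-preconditioned and unrestarted. There are three results. (1) Factoring out a contraction removes the exchange operator, and the theorem follows from the characteristic equation of a symmetric $2\times2$ matrix, with a smaller constant than the original. (2) The uniform iteration bound for bounded $k/h^2$, a fixed shift, and uniform nodal bounds inherits this constant. (3) The same equation gives the exact two-step norm for constant magnetization and a componentwise exchange operator.

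## 1 Introduction

Tangent-plane schemes advance the Landau–Lifshitz–Gilbert (LLG) equation by computing a velocity orthogonal to the magnetization [1]. Each step requires the solution of a constrained nonsymmetric system. Kraus et al. [8] precondition this system in tangent coordinates. On periodic grids, Qi, Ye, and Guan [10] keep the Lagrange multiplier and apply an HSS preconditioner through FFTs and nodal inverses. Their main theorem [10, Theorem 1] states that two HSS steps contract by an explicit factor, which then bounds the GMRES residual.

The classical estimate of Bai, Golub, and Ng [3] gives contraction in one step when the Hermitian part is positive definite. Miao and Xie [9] use it for semi-implicit micromagnetic schemes. It does not cover saddle systems, whose Hermitian part vanishes on the multipliers. Benzi and Golub [5] proved convergence for saddle systems, and Bai, Golub, and Li [2] characterized convergence for semidefinite Hermitian parts. The explicit LLG factor is due to [10], which contains the only earlier proof known to us. That proof follows a vector through two iterations, estimates the transfer from multiplier to velocity, and shows that the two successive losses of norm cannot both be small.

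The proof below avoids these estimates. We factor the Cayley transform of the Hermitian part into a contraction and a diagonal matrix with entries $q$ and $1$. Discarding the contraction removes all coupling between grid points. What remains at each node is a $2\times2$ matrix, whose norm is determined by a quadratic equation.

Several ingredients come from earlier work. The similarity to a product of two Cayley transforms is the standard one of [3, 5], and the passage from contraction to GMRES is that of [10]. Bai, Golub, and Pan [4] used $2\times2$ blocks to compute the eigenvalues of a preconditioned HSS iteration in which the leading block is scaled to the identity. Such blocks are also classical for pairs of projections [7] and their relaxations [6]. The observation made here is that, for the two-step norm, an arbitrary positive definite block can be replaced by a scalar one without modifying the iteration.

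Section 2 fixes the notation. Section 3 proves the theorem and then derives the uniform iteration bound and the exact constant. Section 4 concludes.

## 2 Preliminaries

This section recalls the linear system and the iteration of [10]. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

### 2.1 The saddle-point system

Let $\boldsymbol m_1,\dots,\boldsymbol m_{N_g}\in\mathbb R^3$ be the nodal magnetizations. The unknowns at node $i$ are a velocity $\boldsymbol v_i\in\mathbb R^3$ and a multiplier $r_i\in\mathbb R$. The system is $\mathcal A\boldsymbol x=\boldsymbol b$, where $\mathcal A=\mathcal H+\mathcal S$ and

$$
\mathcal H=\begin{bmatrix}H&0\\0&0\end{bmatrix},\qquad
\mathcal S=\begin{bmatrix}S&B^T\\-B&0\end{bmatrix},\qquad
(S\boldsymbol v)_i=\boldsymbol m_i\times\boldsymbol v_i,\qquad
(B\boldsymbol v)_i=\boldsymbol m_i\cdot\boldsymbol v_i .
$$

The matrix $\mathcal S$ is skew-symmetric and acts on each node separately, through the $4\times4$ block

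$$
\widetilde S_i(\boldsymbol v,r)=(\boldsymbol m_i\times\boldsymbol v+r\boldsymbol m_i,\;-\boldsymbol m_i\cdot\boldsymbol v). \tag{1}
$$

The main theorem allows any $H=H^T\succ0$. In the periodic schemes of [10],

$$
H=\alpha I-\theta k\widehat C_{\rm exc}\Delta_N . \tag{2}
$$

Here $\alpha>0$ and $\widehat C_{\rm exc}>0$ are the damping and exchange coefficients, $k$ is the time step, and $\theta\in\{1,\frac12\}$. The Fourier Laplacian $\Delta_N$ acts componentwise on a uniform $d$-dimensional grid with smallest spacing $h$.

### 2.2 HSS iteration and preconditioned GMRES

For a shift $\lambda>0$, the matrices $\lambda I+\mathcal H$ and $\lambda I+\mathcal S$ have positive definite symmetric parts and are therefore invertible. One HSS step consists of the solves

$$
\begin{aligned}
(\lambda I+\mathcal H)\boldsymbol x^{(n+1/2)}&=(\lambda I-\mathcal S)\boldsymbol x^{(n)}+\boldsymbol b,\\
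(\lambda I+\mathcal S)\boldsymbol x^{(n+1)}&=(\lambda I-\mathcal H)\boldsymbol x^{(n+1/2)}+\boldsymbol b .
\end{aligned}
$$

It multiplies the error by

$$
\mathcal T_\lambda=(\lambda I+\mathcal S)^{-1}(\lambda I-\mathcal H)(\lambda I+\mathcal H)^{-1}(\lambda I-\mathcal S).
$$

Errors are measured in the norm $\|\boldsymbol x\|_{\lambda,\mathcal S}=\|(\lambda I+\mathcal S)\boldsymbol x\|$.

The preconditioner is $\mathcal M_\lambda=(\lambda I+\mathcal H)(\lambda I+\mathcal S)$. Since $\mathcal M_\lambda-(\lambda I-\mathcal H)(\lambda I-\mathcal S)=2\lambda\mathcal A$, we have

$$
\mathcal T_\lambda=I-2\lambda\mathcal M_\lambda^{-1}\mathcal A. \tag{3}
$$

Let $\mathfrak r_n=\mathcal M_\lambda^{-1}(\boldsymbol b-\mathcal A\boldsymbol x_n)$ be the residuals of unrestarted left-preconditioned GMRES. By the definition of the method [11], $\|\mathfrak r_n\|$ is the minimum of $\|p(\mathcal M_\lambda^{-1}\mathcal A)\mathfrak r_0\|$ over polynomials $p$ of degree at most $n$ with $p(0)=1$.

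## 3 Convergence analysis

The whole proof of the main theorem is in Section 3.1. Section 3.2 contains consequences of it.

### 3.1 The main theorem

**Theorem 1 (Two-step contraction and even-step GMRES bound).** *For the system of Section 2, let $H=H^T\succ0$, $\lambda>0$, and $0<m_-\le\|\boldsymbol m_i\|\le m_+$ for all $i$. Put*

$$
q=\max_{\eta\in\sigma(H)}\left|\frac{\lambda-\eta}{\lambda+\eta}\right|\in[0,1),\qquad
\gamma=\min_i\frac{2\lambda\|\boldsymbol m_i\|}{\lambda^2+\|\boldsymbol m_i\|^2}\in(0,1],
$$

$$
\vartheta=\left[1-\frac{1-q^2}{1+q^2}\,\gamma^2\right]^{1/2}<1,\qquad
\kappa_\lambda=\left(\frac{\lambda^2+m_+^2}{\lambda^2+m_-^2}\right)^{1/2}.
$$

*Then, for every $\boldsymbol x$ and every $j\ge1$,*

$$
\|\mathcal T_\lambda^{2j}\boldsymbol x\|_{\lambda,\mathcal S}\le\vartheta^j\|\boldsymbol x\|_{\lambda,\mathcal S}, \tag{4}
$$

*and the HSS iteration converges to the unique solution. The residuals of unrestarted left-preconditioned GMRES satisfy*

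$$
\|\mathfrak r_{2j}\|\le\kappa_\lambda\vartheta^j\|\mathfrak r_0\|. \tag{5}
$$

The theorem of [10] states (4) and (5) with the factor

$$
\vartheta_2=\left[1-\frac{(1-q^2)\gamma^2}{\gamma^2+1+q^2}\right]^{1/2}.
$$

Since $\vartheta<\vartheta_2<1$, Theorem 1 contains that result. For unit magnetizations, taking $m_\pm=1$ gives $\kappa_\lambda=1$ and $\gamma=2\lambda/(\lambda^2+1)$.

*Proof.* **Step 1: removal of $H$.** We have $(\lambda I+\mathcal S)\mathcal T_\lambda(\lambda I+\mathcal S)^{-1}=VU$, where

$$
V=(\lambda I-\mathcal H)(\lambda I+\mathcal H)^{-1},\qquad
U=(\lambda I-\mathcal S)(\lambda I+\mathcal S)^{-1}.
$$

The matrix $U$ is orthogonal because $\mathcal S$ is skew-symmetric. The velocity block of $V$ has norm $q$, so $V=\operatorname{diag}(qW_H,I)$ for some $W_H$ with $\|W_H\|\le1$. Thus $V=WD=DW$, with $D=\operatorname{diag}(qI,I)$ and $W=\operatorname{diag}(W_H,I)$, and

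$$
\|(VU)^2\|=\|W\,(DUD)\,WU\|\le\|DUD\|. \tag{6}
$$

**Step 2: a single node.** Both $D$ and $U$ act on each node separately. Fix a node, write $\boldsymbol m_i=\mu\boldsymbol n$ with $\mu=\|\boldsymbol m_i\|$, and choose a unit vector $\boldsymbol\tau\perp\boldsymbol n$. In the orthonormal basis $(\boldsymbol\tau,0)$, $(\boldsymbol n\times\boldsymbol\tau,0)$, $(-\boldsymbol n,0)$, $(\boldsymbol 0,1)$, formula (1) reads

$$
\widetilde S_i=\operatorname{diag}(\mu J,\mu J),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}. \tag{7}
$$

Since $J^2=-I$, the nodal block of $U$ is $U_i=\operatorname{diag}(R,R)$, where $R=cI-sJ$ is the rotation with

$$
c=\frac{\lambda^2-\mu^2}{\lambda^2+\mu^2},\qquad s=\frac{2\lambda\mu}{\lambda^2+\mu^2}\ge\gamma .
$$

The nodal block of $D$ is $D_i=\operatorname{diag}(q,q,q,1)$. Hence

$$
D_iU_iD_i=\operatorname{diag}(q^2R,\,K),\qquad K=\begin{bmatrix}q^2c&qs\\-qs&c\end{bmatrix}.
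$$

Changing the sign of the first column of $K$ preserves its norm and produces a symmetric matrix with trace $(1-q^2)c$ and determinant $-q^2$. Therefore $\|K\|=|t|$, where $t$ is a root of largest modulus of

$$
t^2=(1-q^2)\,ct+q^2. \tag{8}
$$

The roots have product $-q^2$, so $|t|\ge q\ge\|q^2R\|$ and $\|D_iU_iD_i\|=|t|$. Inserting $ct\le(c^2+t^2)/2$ into (8) gives

$$
t^2\le\frac{(1-q^2)c^2+2q^2}{1+q^2}=1-\frac{1-q^2}{1+q^2}\,s^2\le\vartheta^2 .
$$

Thus $\|DUD\|\le\vartheta$, and (6) proves (4).

**Step 3: convergence and GMRES.** By (4), the spectral radius of $\mathcal T_\lambda$ is less than one. Hence $\mathcal A$ is nonsingular by (3), and the iteration converges. By (7), the singular values of $\lambda I+\mathcal S$ are $(\lambda^2+\|\boldsymbol m_i\|^2)^{1/2}$, so (4) gives $\|\mathcal T_\lambda^{2j}\|\le\kappa_\lambda\vartheta^j$. For $p(z)=(1-2\lambda z)^{2j}$, identity (3) gives $p(\mathcal M_\lambda^{-1}\mathcal A)=\mathcal T_\lambda^{2j}$, and (5) follows. ∎

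### 3.2 Uniformity and sharpness

The factor $\vartheta$ increases with $q$ and decreases with $\gamma$, as its formula shows. This gives [10, Corollary 2] with a smaller constant.

**Corollary 1 (Iteration count for bounded $k/h^2$).** *Let $H$ be given by (2), with $\alpha$, $\theta$, $\widehat C_{\rm exc}$, $d$, and $\lambda>0$ fixed. Consider grids and time steps for which $k/h^2\le C_0$ and $0<m_-\le\|\boldsymbol m_i\|\le m_+$, with fixed $C_0$ and $m_\pm$. Set $\beta_0=\alpha+\theta\widehat C_{\rm exc}d\pi^2C_0$ and*

$$
q_0=\max_{\eta\in\{\alpha,\beta_0\}}\left|\frac{\lambda-\eta}{\lambda+\eta}\right|,\qquad
\gamma_0=\min_{\mu\in\{m_-,m_+\}}\frac{2\lambda\mu}{\lambda^2+\mu^2},\qquad
\bar\vartheta=\left[1-\frac{1-q_0^2}{1+q_0^2}\,\gamma_0^2\right]^{1/2}.
$$

*Then $\|\mathfrak r_{2j}\|\le\kappa_\lambda\bar\vartheta^{\,j}\|\mathfrak r_0\|$. For $0<\varepsilon<1$, unrestarted GMRES reduces the preconditioned residual by the factor $\varepsilon$ within*

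$$
2\left\lceil\frac{\log(\kappa_\lambda/\varepsilon)}{\log(1/\bar\vartheta)}\right\rceil
$$

*iterations, uniformly over these grids and time steps.*

*Proof.* The eigenvalues of $-\Delta_N$ lie in $[0,d\pi^2/h^2]$, so $\sigma(H)\subset[\alpha,\beta_0]$. The function $(\lambda-\eta)/(\lambda+\eta)$ is monotone in $\eta>0$, which gives $q\le q_0$. The function $2\lambda\mu/(\lambda^2+\mu^2)$ first increases and then decreases in $\mu>0$, which gives $\gamma\ge\gamma_0$. Hence $\vartheta\le\bar\vartheta$. Since $0<q_0<1$ and $0<\gamma_0\le1$, we have $0<\bar\vartheta<1$, and both claims follow from (5). ∎

Solving (8) exactly shows that the factorization (6) loses nothing in the worst case.

**Proposition 1 (Exact two-step constant).** *Under the assumptions of Theorem 1, let*

$$
a=(1-q^2)\sqrt{1-\gamma^2},\qquad \vartheta_*=\tfrac12\left(a+\sqrt{a^2+4q^2}\right).
$$

*Then $\vartheta_*\le\vartheta$, and (4) and (5) hold with $\vartheta_*$ in place of $\vartheta$. Suppose also that all $\boldsymbol m_i$ are equal and that $H$ applies the same matrix $H_0$ to each velocity component, as in (2). Then the operator norm of $\mathcal T_\lambda^2$ induced by $\|\cdot\|_{\lambda,\mathcal S}$ equals $\vartheta_*$.*

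*Proof.* The largest modulus of a root of (8) is

$$
\tfrac12\left((1-q^2)|c|+\sqrt{(1-q^2)^2c^2+4q^2}\right).
$$

It increases with $|c|$, whose maximum over the nodes is $\sqrt{1-\gamma^2}$. Thus $\vartheta_*=\|DUD\|\le\vartheta$, and the first assertion follows from (6) and Step 3.

For the second, choose a unit eigenvector $\boldsymbol u$ of $H_0$ whose eigenvalue attains the maximum defining $q$. The vectors with nodal values $u_i\boldsymbol z$, $\boldsymbol z\in\mathbb R^4$, form a subspace isometric to $\mathbb R^4$ and invariant under $U$ and $V$. On it, $U$ acts as the common nodal block $U_1$. The matrix $V$ acts as $ED_1=D_1E$, where $E=\operatorname{diag}(\pm I_3,1)$. The restriction of $(VU)^2$ is therefore $E(D_1U_1D_1)EU_1$. Its norm is $\vartheta_*$ because $E$ and $U_1$ are orthogonal. ∎

*Remark 1 (Size and scope of the constants).* The bounded-stiffness experiment in [10, Section 4.5] has $q\approx0.8340$ and $\gamma=0.8$. The three formulas give

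$$
\vartheta_2\approx0.9574,\qquad \vartheta\approx0.9408,\qquad \vartheta_*\approx0.9303 .
$$

The equality in Proposition 1 concerns two stationary steps. We do not claim that it extends to higher powers or that the GMRES bound is attained.

## 4 Conclusions

For $H\succ0$, a positive shift, and nonzero nodal magnetizations, the two-step HSS estimate reduces to the factorization (6) and the quadratic equation (8). The first removes the exchange operator, and the second determines the norm at each node. Together they recover the contraction and GMRES theorem of [10] under its original hypotheses and with a smaller factor. As in [10], the residual bound concerns unrestarted GMRES, and its uniform version assumes bounded $k/h^2$, a fixed shift, and uniform nodal bounds.
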